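\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\HS}{\mathrm{HS}}
\begin{document}

\title{Sensorless Adaptive Vibration Suppression in Undamped Two-Mass Systems under Sensor Noise: Doubly Logarithmic Regret and the Price of Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks how much extra vibration is caused by not knowing the parameters of an undamped two-mass drive whose motor speed is measured in white noise. The parameters lie in a known compact set with nonempty interior, the horizon $T$ is known, the initial state and the constant load torque are Gaussian, and there is no process noise. We (\emph{i}) prove that the minimax regret for a quadratic cost has order $\ln\ln T$, and attain it with a PI controller and a self-tuning filter, (\emph{ii}) find the order of the regret when adaptation stops at a given time, which is $\sqrt{\ln T}$ for identification over a fixed interval, (\emph{iii}) prove that any controller with regret $\mathcal R$ leaves the load inertia uncertain by at least $c/(1+\mathcal R)$ in the worst case. Thus no order-optimal controller can identify the plant to better than order $1/\ln\ln T$. The proposed one nevertheless tunes its loop gain at the true resonance to accuracy $(\ln T)^{-1/2}$.
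\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} a motor turns its load through a long shaft, a belt or a flexible coupling, the two inertias exchange energy and the drive vibrates. The usual remedy is a PI speed controller with extra feedbacks from the shaft torque and the load speed \cite{szabat07}. These signals are rarely measured, and the gains depend on unknown parameters. Both are therefore estimated from the motor side, for example by an extended Kalman filter \cite{szabat12}.

Glushchenko and Lastochkin \cite{source} proposed such a scheme with a convergence analysis under finite excitation. A vanishing dither is applied, and the states and controller parameters are recovered from data with exponentially fading weights. Their analysis assumes an exact speed sensor, which leaves two points open.
\begin{enumerate}
\item[\textbf{D1}] With a noisy sensor, estimates from a finite window keep a permanent error. It is not known what this error costs, or how long adaptation should last.
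\item[\textbf{D2}] Good suppression and accurate identification are pursued as one goal. It is not known whether they remain compatible under noise.
\end{enumerate}

Both points concern the regret, that is, the cost in excess of what a controller that knows the parameters can achieve. For plants driven by a persistent disturbance, the regret is logarithmic for self-tuning regulators \cite{lai86,guo95} and of order $\sqrt T$ for general linear-quadratic problems \cite{simchowitz,ziemann}. Special structure gives logarithmic or polylogarithmic rates \cite{cassel,liuA,vignola}, and other powers of $T$ also occur \cite{liuB}. These results do not settle the present problem, in which the whole optimal cost is only of order $\ln T$.

The closest earlier result that we know is due to Lai and Robbins \cite{lairobbins}. For a static plant with an unknown gain and noisy observations, they showed that estimating the gain preserves the leading logarithmic term of the cost. A two-mass drive adds an obstacle. Its residual vibration reveals the gain of the elastic mode only if the resonance frequency is known very precisely, and a controller with small regret cannot acquire that knowledge.

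Under Assumptions 1 and 2 below (known compact parameter set and horizon, Gaussian initial data), the contributions are the following.
\begin{enumerate}
\item[\textbf{C1}] The minimax regret has order $\ln\ln T$. The controller that attains it tunes its gain at all candidate frequencies at once, and never decides which is the true one.
\item[\textbf{C2}] If adaptation stops at a time $t_e\in[2,T]$, the minimax regret has order $\ln\ln T+\ln T/(\sqrt{\ln T}+\ln t_e)$. Without adaptation it has order $\ln T$. This answers \textbf{D1}.
\item[\textbf{C3}] Under any controller with regret $\mathcal R$, every estimator of the load inertia errs by $c/(1+\mathcal R)$ with probability at least $1/4$ for some plant. This answers \textbf{D2} in the negative.
\end{enumerate}

Low-regret controllers are already known to be poor experiments in the linear-quadratic problem \cite{wagenmaker}, because they excite some directions too weakly. The cause of \textbf{C3} is different. The measurements do determine the gain accurately, but only when the resonance frequency is supplied from outside.

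Several ingredients are borrowed. Correcting a gain from the autocorrelation of a signal that ought to be white goes back to Mehra \cite{mehra}. A switch to a safe law is used to control the expected regret in \cite{cassel}. One lower bound uses Rissanen's packing argument \cite{rissanen}, and another uses the second moment method of signal detection \cite{ingster}.

Section II states the problem, Section III presents the controller and the theorems, and Section IV concludes. All proofs are in the appendices.

\textbf{Disclaimer.} The results describe orders of growth. Constants are not optimized, the time scales of the controller are chosen for the proof, and no simulations are reported.

\textbf{Notation and Definitions.} We identify $\mathbb C$ with $\mathbb R^2$. The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the $L^2$ norm in time or the induced operator norm, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. For a causal kernel $K$ we write $K[dY](t)=\int K(t,s)\,dY(s)$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the parameter set $\Theta$. Throughout, $L=\ln T$. Four standard facts are used.

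\textbf{F1} (Hardy's inequality \cite{hardy}). A causal kernel with $|K(t,s)|\le h/t$ has $\|K\|\le2h$.

\textbf{F2} (Hanson--Wright inequality \cite{rv}). A quadratic form of Gaussian white noise with operator $B$ deviates from its mean by more than $x$ with probability at most $2\exp(-c\min\{x^2/\|B\|_{\HS}^2,\,x/\|B\|\})$.

\textbf{F3} (Anderson and Fernique inequalities \cite{bogachev}). If a Gaussian vector $G$ in a Hilbert space, with any mean, has $P(\|G\|\le r)\ge1/2$, then $\E\|G\|^2\le Cr^2$.

\textbf{F4} (Girsanov's theorem \cite{ls}). For a nonanticipative functional $q$ of $Y$, let $P[q]$ have density $\exp(\int q\,dY-\|q\|^2/2)$ with respect to the Wiener measure $P[0]$. If $P[q]$ and $P[q']$ are probability measures, the Kullback--Leibler divergence of $P[q]$ from $P[q']$ is $\frac12\E_{P[q]}\|q-q'\|^2$.

A consequence is the following bound on the total variation distance, for any $\kappa>0$:
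\begin{equation}\label{tv}
\TV(P[q],P[q'])\le\kappa+P[q](\|q-q'\|\ge\kappa).
\end{equation}
Indeed, let $q''$ equal $q'$ until $\int(q-q')^2$ reaches $\kappa^2$, and $q$ afterwards. Pinsker's inequality gives $\TV(P[q],P[q''])\le\kappa/2$, and $P[q'']$ agrees with $P[q']$ on $\{\|q-q'\|<\kappa\}$.

\section{Problem statement}
We take the model of \cite{source}, with a constant load torque $\delta$ and a noisy sensor:
\begin{equation}\label{plant}
\theta_1\dot x_1=u-x_3,\qquad\theta_2\dot x_2=x_3-\delta,\qquad\theta_3\dot x_3=x_1-x_2,\qquad dY=y\,dt+dW,\quad y=x_1.
\end{equation}
Here $x_1,x_2$ are the motor and load speeds relative to a constant reference, $u,x_3$ are the motor and shaft torques, $W$ is a standard Wiener process, and $Y(0)=0$. Put
\begin{gather*}
a=\frac1{\theta_1+\theta_2},\qquad b=\frac1{\theta_1}-a,\qquad\omega^2=\frac{\theta_1+\theta_2}{\theta_1\theta_2\theta_3},\\
v=a(\theta_1x_1+\theta_2x_2),\qquad\zeta=x_1-v+i\,\frac{x_3-\delta}{\theta_1\omega}.
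\end{gather*}
The map $\theta\mapsto(a,b,\omega)$ is a diffeomorphism of $(0,\infty)^3$, and \eqref{plant} splits into a rigid and an elastic mode:
\begin{equation}\label{modal}
\dot v=a(u-\delta),\qquad\dot\zeta=i\omega\zeta+b(u-\delta),\qquad y=v+\re\zeta.
\end{equation}

\textbf{Assumption 1.} \emph{The vector $\theta$ belongs to a known compact set $\Theta\subset(0,\infty)^3$ with nonempty interior. The horizon $T$ is known.}

\textbf{Assumption 2.} \emph{The variables $v(0)$, $a\delta$, $\re\zeta(0)$, $\im\zeta(0)$ are standard Gaussian, independent of each other and of $W$.}

A controller is a nonanticipative functional $u$ of $Y$ that is square integrable for Wiener-almost every path, and for which the closed loop has a weak solution of finite cost for each $\theta$. Its cost and regret are
\begin{equation}\label{cost}
J(\theta)=\E_\theta\int_0^T\big(x_1^2+x_2^2+(x_3-\delta)^2+(u-\delta)^2\big)dt,\qquad
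\mathcal R=\sup_{\theta\in\Theta}\big(J(\theta)-J^*(\theta)\big).
\end{equation}
Here $J^*(\theta)$ is the least cost attainable with the same sensor when $\theta$ is known.

\textbf{Definition 1.} \emph{A controller stops adapting at $t_e$ if there are square integrable functions $u_0$ and $k$, determined by $Y$ on $[0,t_e]$, such that for each $\theta$, with probability at least $0.9$,}
\begin{equation}\label{frozen}
u(t)=u_0(t)+\int_{t_e}^tk(t,s)\,dY(s)\quad\text{for almost all }t\in(t_e,T].
\end{equation}

This idealizes designs based on finite excitation. Any experiment is allowed before $t_e$. Any linear time-varying law of any order is allowed afterwards, together with a supervisor that seldom intervenes. The value $t_e=T$ imposes no restriction, and $t_e=0$ means no adaptation.

\textbf{Goal.} Find the order of $\mathcal R^*(T,t_e)$, the infimum of $\mathcal R$ over controllers that stop adapting at $t_e$. Determine what a small regret implies for the identification of $\theta$.

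\section{Main result}
Write $u=u_P+u_I$, where $u_I$ is absolutely continuous and $u_I(0)=0$. For a general controller take $u_I=0$. The vector
\[
X=\big(v,\ a(u_I-\delta),\ \zeta-ib(u_I-\delta)/\omega\big)\in\mathbb R^2\times\mathbb C
\]
satisfies
\begin{equation}\label{X}
\dot X=AX+B_1u_P+B_2\dot u_I,\qquad y=\mathcal CX=X_1+\re X_3,
\end{equation}
where $AX=(X_2,0,i\omega X_3)$, $B_1=(a,0,b)$ and $B_2=(0,a,-ib/\omega)$.

A hat on a state or on $\delta$ denotes its conditional mean given the past of $Y$, computed with the true $\theta$. These means are used only in the analysis. They obey the Kalman equations for every controller \cite{ls}. In particular, the error covariance $S(t)^{-1}$ of $\hat X$ does not depend on the control, $d\nu=dY-\hat y\,dt$ defines a Wiener process, and the law of $Y$ is $P_\theta=P[\hat y]$. Put
\[
D_t=\operatorname{diag}(1,t,1,1),\qquad
\bar S=\begin{bmatrix}1&-1/2\\-1/2&1/3\end{bmatrix}\oplus\tfrac12I_2,\qquad
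Q=\hat x_1^2+\hat x_2^2+(\hat x_3-\hat\delta)^2+(u-\hat\delta)^2.
\]

\textbf{Lemma 1.} \emph{For $t\ge1$,}
\begin{equation}\label{S}
D_t^{-1}S(t)D_t^{-1}=t\bar S+O(1),\qquad D_tS(t)^{-1}D_t=t^{-1}\bar S^{-1}+O(t^{-2}).
\end{equation}
\emph{For $T\ge1$ we have $J^*(\theta)=(10+2\theta_1^2/\theta_2^2+2\theta_1^2\omega^2)\ln T+O(1)$, and every controller satisfies}
\begin{equation}\label{excess}
J(\theta)-J^*(\theta)=\E_\theta\int_0^TQ\,dt+O(1).
\end{equation}

\emph{Appendix A contains the proof.}

Since $\hat y^2\le Q$, F4 shows that the regret bounds the divergence of the measured speed from white noise. A good controller must therefore make the measurements look nearly the same for all plants.

\subsection{Control Law}
We first need a law that is safe for all of $\Theta$. It starts at a stopping time $\tau$, with $u_P(\tau)=0$ and $u_I$ continuous:
\begin{equation}\label{safe}
du_P=-u_P\,dt-\gamma\,dY,\qquad\dot u_I=\gamma u_P.
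\end{equation}
The gain $\gamma$ takes the values $\gamma_k=2^{-k}\gamma_0$, $k=0,1,\dots$, on consecutive intervals of length $K_0/\gamma_k$.

\textbf{Lemma 2.} \emph{If $\gamma_0$ is small and $K_0$ is large, then, with expectations conditional on the measurements up to $\tau$,}
\[
\E\big(|D_{1+t}X(\tau+t)|^2+u_P^2(\tau+t)\big)\le\frac{C\,\E|X(\tau)|^2}{(1+t)^2}+\frac C{1+t}.
\]

\emph{Appendix B contains the proof.}

Now let $2\le t_e\le T$. Fix a large constant $K$, let $n_0$ be the least even integer above $K\ln L$, and put $n_j=16^jn_0$ and $t_j=2^{n_j}$. We take $K$ so large that $t_0\ge L^{300}$. The probe energy $E_0$ and the number of updates $j_*$ are
\begin{equation}\label{cases}
(E_0,j_*)=\begin{cases}(\sqrt L,\ 0),&\ln t_e\le\sqrt L,\\
(n_0,\ \min\{j:t_j^3>t_e\}),&\ln t_e>\sqrt L.\end{cases}
\end{equation}
Stage $j$ is $[t_j,t_{j+1})$ for $j<j_*$, and stage $j_*$ is $[t_{j_*},\infty)$. All stages are cut off at $T$. The controller has four parts.

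\emph{1) Rough initialization.} On $[0,1]$ apply $u_P=\sqrt{E_0}$ and $u_I=0$. Let $\check\theta$ minimize $\|Y/\sqrt{E_0}-\Phi_\theta\|_{[0,1]}$ over $\Theta$, where $\Phi_\theta(t)=at^2/2+b(1-\cos\omega t)/\omega^2$. Use \eqref{safe} on $[1,t_0)$.

For a filter $f_j$ write $F_j(\lambda)=\int f_j(s)e^{-i\lambda s}ds$. Let $f_0$ be a fixed smooth nonnegative bump on $[0,1]$, multiplied by the real combination of $1,\cos\check\omega s,\sin\check\omega s$ for which
\[
F_0(0)=4/\check a,\qquad F_0(\check\omega)=2/\check b.
\]
The Gram matrix of these three functions is uniformly invertible, so each derivative of $f_0$ is uniformly bounded.

\emph{2) PI law.} During stage $j$ apply
\begin{equation}\label{PI}
\eta(t)=\int_{t_0}^tf_j(t-s)\,dY(s),\qquad u_P=-\frac\eta t,\qquad\dot u_I=-\frac{3\eta}{2t^2}.
\end{equation}

\emph{3) Adaptive law.} Let $I_k=[2^k,2^{k+1})$ and $m_k(\lambda)=2^{-k/2}\int_{I_k}e^{-i\lambda s}dY(s)$. For $j<j_*$ set
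\begin{equation}\label{update}
F_{j+1}=F_j+2F_0\Delta_j,\qquad
\Delta_j(\lambda)=\frac2{n_j}\sum_{\substack{2n_j\le k<3n_j\\k\text{ even}}}\overline{m_k(\lambda)}\,m_{k+1}(\lambda).
\end{equation}
This uses the data on $[t_j^2,t_j^3]$. In the time domain, with the same range of $k$,
\begin{equation}\label{timeupdate}
f_{j+1}(r)=f_j(r)+\frac4{n_j}\sum_k2^{-k-1/2}\int_{I_{k+1}}\!\int_{I_k}f_0(r-t+s)\,dY(s)\,dY(t).
\end{equation}
Since $t\ge s$, the new filter is causal. It is also real and smooth, and all these integrals are defined pathwise by integration by parts.

\emph{4) Supervisor.} Let $\bar\omega=\max_\Theta\omega$. Switch permanently to \eqref{safe} at the first time $\tau\ge t_0$ at which
\begin{equation}\label{alarm}
\sup_{\max(t_0,\tau-1)\le s\le\tau}|Y(\tau)-Y(s)|\ge L\qquad\text{or}\qquad
\sup_{0\le\lambda\le\bar\omega}\Big|\int_{t_0}^\tau e^{-i\lambda s}dY(s)\Big|\ge L\sqrt\tau.
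\end{equation}

Only two values of the frequency response matter to the plant. Define the loop gain errors
\[
\varepsilon_j^r=1-\tfrac a4F_j(0),\qquad\varepsilon_j^o=1-\tfrac b2F_j(\omega),\qquad|\varepsilon_j|=\max(|\varepsilon_j^r|,|\varepsilon_j^o|).
\]
Let $\varepsilon(s)=\varepsilon_j$ during stage $j$, and define for $t_0\le s\le t$
\begin{equation}\label{H}
\mathcal H(t,s)=\frac1t\Big(\big(\tfrac{6s}t-2\big)\varepsilon^r(s),\ \big(\tfrac{12s}t-6\big)\varepsilon^r(s),\ 2e^{i\omega(t-s)}\varepsilon^o(s)\Big).
\end{equation}

\textbf{Lemma 3.} \emph{Let $T$ be large and $Z=\sqrt{t_0}\,|D_{t_0}\hat X(t_0)|$. For $t_0\le t'\le t\le\min(\tau,T)$,}
\begin{gather}
D_t\hat X(t)=\mathcal H[dY](t)+\varrho(t),\qquad|\varrho(t)|\le C\big(t^{-3/5}+Z\sqrt{t_0}/t\big),\label{rep}\\
|u_P(t)|\le t^{-3/5},\qquad\Big|\int_{t_0}^{t'}\mathcal H(t,s)\,dY(s)\Big|\le CL^5\sqrt{t'}/t.\label{crude}
\end{gather}

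\emph{Appendix C contains the proof.}

By \eqref{rep}, a gain error makes the measurements on neighbouring blocks $I_k$ correlated at the frequencies $0$ and $\omega$. The law \eqref{update} acts on this correlation at every frequency, so it does not need to know $\omega$.

\subsection{Minimal Regret}
\textbf{Theorem 1.} \emph{Let Assumptions 1 and 2 hold for the plant \eqref{plant}. For all sufficiently large $T$ and all $t_e\in[2,T]$,}
\begin{equation}\label{main}
\mathcal R^*(T,t_e)\asymp\ln\ln T+\frac{\ln T}{\sqrt{\ln T}+\ln t_e},
\end{equation}
\emph{and the controller of Section III-A attains this order. In addition, $\mathcal R^*(T,0)\asymp\ln T$.}

\emph{The upper bounds are proved in Appendix D and the lower bounds in Appendix E.}

Identification over a fixed interval thus lowers the regret from $\ln T$ to $\sqrt{\ln T}$. Lengthening the interval does not improve this order until $\ln t_e$ exceeds $\sqrt{\ln T}$. The unrestricted order $\ln\ln T$ is reached exactly when $\ln t_e$ is at least of order $\ln T/\ln\ln T$.

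\subsection{Limits of Parameters Identification}
\textbf{Theorem 2.} \emph{Let Assumptions 1 and 2 hold for the plant \eqref{plant}, let $T\ge1$, and let any controller with regret $\mathcal R$ be applied. Then all estimates $\check\theta_2$ and $\check\omega$ computed from the measurements on $[0,T]$ satisfy}
\begin{enumerate}
\item[1)] $\sup_{\theta\in\Theta}P_\theta\big(|\check\theta_2-\theta_2|\ge c/(1+\mathcal R)\big)\ge1/4$;
\item[2)] $\sup_{\theta\in\Theta}P_\theta\big(|\check\omega-\omega|\ge e^{-C(1+\mathcal R)}\big)\ge1/2$.
\end{enumerate}

\emph{Appendix F contains the proof.}

\textbf{Remark 1.} Take the proposed controller with $t_e=T$, and let $F$ be its filter at time $T$. By \eqref{accuracy} in Appendix D, $4/F(0)$ and $2/F(\omega)$ equal $a$ and $b$ up to $O((\ln T)^{-1/2})$ in probability. Someone who is told $\omega$ can therefore read both inertias from the filter to this accuracy. Without $\omega$, Theorem 2 rules out any order better than $1/\ln\ln T$. It also shows that an estimate of $\theta$ with accuracy $(\ln T)^{-1/2}$ costs a regret of at least $c\sqrt{\ln T}$.

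\textbf{Remark 2.} We do not claim that statement 1) is sharp. A probe of energy $E_0$ gives accuracy $E_0^{-1/2}$, and we have not determined whether $c/(1+\mathcal R)$ can be raised to $c/\sqrt{1+\mathcal R}$.

\section{Conclusion}
For an undamped two-mass drive with sensor noise only, and under Assumptions 1 and 2, ignorance of the parameters costs a regret of order $\ln\ln T$. Adaptation over a fixed interval raises it to $\sqrt{\ln T}$. Order-optimal suppression excludes accurate identification, and is achieved by adjusting a frequency response directly. The best constants remain open, as does the question of whether a controller of fixed dimension can reach the optimal order.

\appendices
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Lemma 1}
The Riccati equation is $\dot S=-A^{\rm T}S-SA+\mathcal C^{\rm T}\mathcal C$. Hence
\[
S(t)=e^{-A^{\rm T}t}S(0)e^{-At}+\int_0^t\varphi\varphi^{\rm T}ds,\qquad
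\varphi(s)=e^{-A^{\rm T}s}\mathcal C^{\rm T}=(1,-s,\cos\omega s,\sin\omega s).
\]
The matrix $D_t^{-1}e^{-A^{\rm T}t}$ is bounded for $t\ge1$. Integration gives the first formula in \eqref{S}, and inversion gives the second, with $\bar S^{-1}=\left[\begin{smallmatrix}4&6\\6&12\end{smallmatrix}\right]\oplus2I_2$.

Up to $O(t^{-2})$, the errors of $v,\re\zeta,\im\zeta,\delta$ are therefore uncorrelated, with variances $4/t,2/t,2/t,0$. We have $x_1=v+\re\zeta$, $x_2=v-(\theta_1/\theta_2)\re\zeta$ and $x_3-\delta=\theta_1\omega\im\zeta$. Splitting each square in \eqref{cost} into conditional mean and variance gives
\[
J(\theta)=(10+2\theta_1^2/\theta_2^2+2\theta_1^2\omega^2)\ln T+\E_\theta\int_0^TQ\,dt+O(1).
\]
For known $\theta$, let $u-\hat\delta$ be a stabilizing feedback from $(\hat x_1,\hat x_2,\hat x_3-\hat\delta)$. This vector then obeys an exponentially stable equation driven by $d\nu$ with a gain $O(1/(1+t))$. So $\E\int Q\,dt\le C$, which proves the remaining claims.

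\section{Proof of Lemma 2}
While $\gamma$ is constant, the vector $z=(X_1,X_2/\gamma,X_3,u_P)$ satisfies
\begin{gather*}
\dot z_1=\gamma z_2+az_4,\qquad\dot z_2=az_4,\qquad\dot z_3=i\omega z_3+b(1-i\gamma/\omega)z_4,\\
dz_4=-z_4\,dt-\gamma(z_1+\re z_3)\,dt-\gamma\,dW.
\end{gather*}
At $\gamma=0$ the eigenvalues $0,0,\pm i\omega,-1$ are semisimple. For small $\gamma$, a uniformly well-conditioned change of basis reduces the matrix to the blocks
\[
\gamma\begin{bmatrix}-a&1\\-a&0\end{bmatrix}+O(\gamma^2),\qquad
\pm i\omega-\frac{\gamma b}{2(1\pm i\omega)}+O(\gamma^2),\qquad-1+O(\gamma).
\]
The transition matrix is thus bounded by $Ce^{-c\gamma t}$, and the noise contributes a variance of at most $C\gamma$.

Halving $\gamma$ at most doubles $|z|$. Choose $K_0$ with $2Ce^{-cK_0}\le1/2$. The root mean square $r_k$ of $z$ at the start of the $k$th interval satisfies $r_{k+1}\le r_k/2+C2^{-k/2}$. Hence $r_k\le2^{-k}r_0+C2^{-k/2}$. On that interval $1+t\asymp2^k$, and the claim follows.

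\section{Proof of Lemma 3}
\textbf{Step 1.} Before $\tau$, the second test in \eqref{alarm} gives $|m_k(\lambda)|\le CL$ for $\lambda\in[0,\bar\omega]$. There are fewer than $L$ stages, so $|\varepsilon_j|\le CL^3$. Apply the same test to each stage, integrating by parts to handle the weight $s/t$. This proves the second bound in \eqref{crude}.

The filter $f_j$ is supported in $[0,h_j]$, where $h_j=2t_j^{3/16}$. Split each double integral in \eqref{timeupdate} into unit squares. Only $O(2^k)$ squares contribute. By the first test and integration by parts, each contributes $O(L^2)$, and the same holds after differentiation in $r$. Therefore
\[
|f_j|+|f_j'|\le CL^3,\qquad|\eta|\le Ch_jL^4\quad\text{during stage }j.
\]
As $t_0\ge L^{300}$, we have $Ch_j^2L^5\le t^{2/5}$ for $t\ge t_j$. In particular $|u_P|\le t^{-3/5}$.

\textbf{Step 2.} The information form of the Kalman filter is
\begin{equation}\label{info}
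d(S\hat X)=-A^{\rm T}S\hat X\,dt+\mathcal C^{\rm T}dY+S(B_1u_P+B_2\dot u_I)\,dt.
\end{equation}
Since $\bar S(a,3a/2,b)=(a/4,0,b/2)$, equations \eqref{S} and \eqref{PI} give
\[
S(s)(B_1u_P+B_2\dot u_I)=-\eta(s)D_s\big[(a/4,0,b/2)+O(1/s)\big].
\]
The matrices $D_t^{-1}e^{-A^{\rm T}(t-s)}D_s$ are bounded for $1\le s\le t$. Solving \eqref{info}, we obtain
\begin{equation}\label{solved}
D_t^{-1}S\hat X(t)=\int_{t_0}^t\Big((1,\tfrac st-1)(dY-\tfrac a4\eta\,ds),\ e^{i\omega(t-s)}(dY-\tfrac b2\eta\,ds)\Big)+O(Z\sqrt{t_0}+t^{2/5}).
\end{equation}

Let $\psi(s)$ be one of the weights $1$, $s/t-1$, $e^{i\omega(t-s)}$, and let $[t',t'']$ lie in stage $j$. With $Y$ regarded as constant before $t_0$,
\[
\int_{t'}^{t''}\psi\eta\,ds=\int f_j(r)\int_{t'-r}^{t''-r}\psi(s+r)\,dY(s)\,dr
=F_j(\lambda)\int_{t'}^{t''}\psi\,dY+O(h_j^2L^4).
\]
Here $\lambda=0$ for the first two weights and $\lambda=\omega$ for the third. Indeed, moving the inner limits costs $O(h_jL)$, as does dropping $r/t$ from the second weight, and $\int|f_j|\le Ch_jL^3$. The errors of all stages sum to $O(t^{2/5})$.

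Finally, multiply \eqref{solved} by $D_tS^{-1}D_t$. The term $t^{-1}\bar S^{-1}$ in \eqref{S} produces the kernel \eqref{H}. The term $O(t^{-2})$ is absorbed into $\varrho$ by \eqref{crude}.

\section{Proof of Theorem 1: Upper Bounds}
For $t_e=0$, the law \eqref{safe} has cost at most $CL$ by Lemma 2. For $t_e\ge2$ there are three steps: the initialization, the contraction of the gain error, and the cost.

\textbf{Step 1.} The derivatives of $\Phi_\theta$ at $0$ of orders $2,4,6$ are $a+b$, $-b\omega^2$, $b\omega^4$. They determine $\theta$ smoothly. So $\theta\mapsto\Phi_\theta\in L^2[0,1]$ is an injective immersion, and it is bi-Lipschitz on $\Theta$. Consequently
\[
|\varepsilon_0|\le C|\check\theta-\theta|\le CE_0^{-1/2}\|Y-\sqrt{E_0}\,\Phi_\theta\|_{[0,1]}.
\]
The last norm is that of a centered Gaussian vector with bounded variance. Hence
\begin{equation}\label{init}
\E|\varepsilon_0|^2\le C/E_0,\qquad P(|\varepsilon_0|>\kappa)\le Ce^{-c\kappa^2E_0}.
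\end{equation}
By Lemma 2, the cost on $[0,t_0]$ is at most $C(E_0+n_0)$, and $\E Z^2\le C(1+E_0/t_0)\le C$. Since $Z$ is the norm of a Gaussian vector, each of its moments is bounded.

\textbf{Step 2.} Let $\kappa\le1/30$ be a small constant. Consider a stage $j<j_*$ with $t_{j+1}\le T$, and condition on the past at $t_j$. Suppose that $\tau>t_j$, $Z\le L$ and $|\varepsilon_0|,|\varepsilon_j|\le\kappa$. Write $n=n_j$ and $e=|\varepsilon_j|$.

Let $\mathcal K=\mathcal{CH}$, restricted to $[t_j,t_j^3]$:
\[
\mathcal K(t,s)=t^{-1}\big[(6s/t-2)\varepsilon_j^r+2\re(e^{i\omega(t-s)}\varepsilon_j^o)\big].
\]
Then $|\mathcal K(t,s)|\le6e/t$, and $\|\mathcal K\|\le12e$ by F1. Put $g=\mathcal K[d\nu]$ and $\tilde y=(I-\mathcal K)^{-1}g$, so that $\|\tilde y-g\|\le24e\|g\|$.

If $\tau>t_j^3$, Lemma 3 gives $\hat y=\mathcal K\hat y+g+r$ with $|r(t)|\le CL^5t_j^{1/10}t^{-3/5}$. The operator $\mathcal K$ has norm at most $15e\le1/2$ for the norm $\sup_tt^{3/5}|\cdot|$. So $\hat y-\tilde y$ obeys the same bound as $r$, and its squared norm on $[t_j^2,t_j^3]$ is at most $CL^{10}t_j^{-1/5}\le1$. On that window,
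\begin{equation}\label{window}
\|\hat y-g\|_{[t_j^2,t_j^3]}\le24e\|g\|+1.
\end{equation}

For $\lambda\in\{0,\omega\}$, define $\mu_k$ and $g_k$ like $m_k(\lambda)$, with $d\nu$ and $g\,ds$ in place of $dY$. Summing over the pairs in \eqref{update}, put
\[
\xi(\lambda)=\frac2n\sum\bar\mu_k\mu_{k+1},\qquad
\chi(\lambda)=\frac2n\sum(\bar\mu_kg_{k+1}+\bar g_k\mu_{k+1}).
\]
The pairs in $\xi$ are independent and centered, so $\xi_j=\max(|\xi(0)|,|\xi(\omega)|)$ has $\E\xi_j^2\le C/n$. Also $\E\bar g_k\mu_{k+1}=0$, while
\[
\E\bar\mu_kg_{k+1}=2^{-k-1/2}\int_{I_{k+1}}\!\int_{I_k}e^{-i\lambda(t-s)}\mathcal K(t,s)\,ds\,dt.
\]
The oscillating terms contribute $O(2^{-k}e)$. Integrating the other terms gives
\begin{equation}\label{means}
2\E\chi(0)=\sqrt2\big(\tfrac94-2\ln2\big)\varepsilon_j^r+O(e/t_j),\qquad
2\E\chi(\omega)=\sqrt2\ln2\;\varepsilon_j^o+O(e/t_j).
\end{equation}
The two coefficients are $1.2214\ldots$ and $0.9802\ldots$, both within $0.222$ of $1$.

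Let $\mathcal G_j$ be the event that, for both values of $\lambda$,
\[
\sum_{2n\le k<3n}|\mu_k|^2\le2n,\qquad\|g\|^2\le Ce^2n,\qquad|\chi-\E\chi|\le\kappa e,\qquad|\xi|\le\kappa^2.
\]
The quadratic forms $\sum|\mu_k|^2$, $\|g\|^2/e^2$, $n\chi/e$ and $n\xi$ have operator norm $O(1)$ and squared Hilbert--Schmidt norm $O(n)$. Moreover $\E\|g\|^2\le Ce^2n$. By F2, $\mathcal G_j$ fails with conditional probability at most $Ce^{-c\kappa^4n}$. If $e=0$, the two conditions involving $e$ hold trivially.

On $\mathcal G_j\cap\{\tau>t_j^3\}$, substitute $dY=d\nu+\hat y\,dt$ into $\Delta_j$. The Cauchy--Schwarz inequality and \eqref{window} give, with norms taken on the window,
\[
|\Delta_j-\xi-\chi|\le\frac Cn\big(\sqrt n\,\|\hat y-g\|+\|\hat y\|^2\big)\le C(e^2+n^{-1/2}).
\]
By \eqref{update}, $\varepsilon_{j+1}^r=\varepsilon_j^r-2(1-\varepsilon_0^r)\Delta_j(0)$, and likewise for $\varepsilon^o$ at $\omega$. With \eqref{means} this yields
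\begin{equation}\label{contract}
|\varepsilon_{j+1}|\le(0.222+C\kappa)|\varepsilon_j|+C(\xi_j+n_j^{-1/2}),
\end{equation}
where $C$ does not depend on $\kappa$. Fix $\kappa$ with $0.222+C\kappa\le0.24$. For large $T$, \eqref{contract} also gives $|\varepsilon_{j+1}|\le\kappa$.

Let $G_j$ be the event that $Z\le L$, $|\varepsilon_0|\le\kappa$, $\tau>t_j$, and $\mathcal G_0,\dots,\mathcal G_{j-1}$ hold. It is determined at time $t_j$, and $|\varepsilon_j|\le\kappa$ on it. By Minkowski's inequality, $s_j=(\E|\varepsilon_j|^2\mathbf 1_{G_j})^{1/2}$ satisfies $s_{j+1}\le0.24s_j+Cn_j^{-1/2}$. Since $0.24\sqrt{16}<1$, \eqref{init} implies
\begin{equation}\label{accuracy}
\E|\varepsilon_j|^2\mathbf 1_{G_j}\le C/n_j.
\end{equation}

\textbf{Step 3.} Let $G$ be the event that $Z\le L$, $|\varepsilon_0|\le\kappa$, and $\mathcal G_j$ holds whenever $G_j$ does, for every stage considered in Step 2. If $K$ is large, then $P(G^c)\le L^{-12}$.

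Define $\tilde{\mathcal H}$ by \eqref{H} with $\varepsilon_j\mathbf 1_{G_j}$ in place of $\varepsilon_j$, and put $V=\tilde{\mathcal H}[d\nu]$. By It\^o's isometry, stage $j$ contributes to $\E\|V\|^2$ at most $Cs_j^2$ times its length in $\ln t$. Use \eqref{init} in the first case of \eqref{cases}. In the second, use \eqref{accuracy}, $j_*\le C\ln L$ and $n_{j_*}\ge c\ln t_e$. In both cases,
\begin{equation}\label{V}
E_0+n_0+\E\|V\|^2\le C\Big(\ln L+\frac L{\sqrt L+\ln t_e}\Big).
\end{equation}

On $G$, the kernels $\mathcal H$ and $\tilde{\mathcal H}$ agree before $\min(\tau,T)$. On that interval, \eqref{rep} and F1 give $\|D\hat X\|\le C\kappa\|D\hat X\|+\|V\|+C(1+Z)$. We may assume that $\kappa$ was fixed with $C\kappa\le1/2$. Then
\begin{equation}\label{smallgain}
\|D\hat X\|\le2\|V\|+C(1+Z).
\end{equation}
Since $Q\le C(|\hat X|^2+u_P^2)$, this part of the excess cost is bounded by the right side of \eqref{V}.

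Next we bound the probability of a switch. If $\tau\le T$, then either $\|\hat y\|_{[t_0,\tau]}\ge L/2$, or $\nu$ satisfies one of the conditions \eqref{alarm} with $L/2$ in place of $L$. The second event has probability at most $T^Ce^{-cL^2}$, by the Gaussian maximal inequality and a union bound over a polynomial grid in time and frequency. For the first event, the Burkholder and Minkowski inequalities give $\E\|V\|^p\le C_pL^{p/2}$ for every $p\ge2$. Markov's inequality and \eqref{smallgain} then show that $P(\tau\le T)\le2L^{-12}$.

On $G^c$, Lemma 3 bounds $\int_{t_0}^{\min(\tau,T)}Q\,dt$ by $C(L^{11}+Z^2)$. After a switch, Lemmas 2 and 3 bound the conditional expected cost by $C(L+Z^2)$. Each of these contributions has expectation $O(1)$. Together with Step 1 and \eqref{excess}, this proves the upper bound in \eqref{main}.

All filters are determined by time $t_e$, and a switch has probability below $0.1$. So the controller satisfies Definition 1.

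\section{Proof of Theorem 1: Lower Bounds}
Put $R=\max(1,\sup_\theta\E_\theta\int Q\,dt)$. By Lemma 1, $R=\mathcal R+O(1)$.

\textbf{Step 1.} Fix an interior point $(a,b,\omega)$ and consider the plants $(\alpha a,\alpha b,\omega)$ with $1\le\alpha\le1+h$, for a small constant $h$. By Assumption 2, the law of $X(0)$ does not depend on $\alpha$. Neither do $A$ and $S$. So \eqref{info} gives an identity between functionals of $Y$:
\begin{equation}\label{split}
\hat y_\alpha=\alpha U+N[dY],\qquad N(t,s)=\mathcal CS(t)^{-1}\varphi(t-s),
\end{equation}
where $U$ does not depend on $\alpha$. By \eqref{S}, $|N(t,s)|\le C/(1+t)$, and for $t\ge1$
\[
N(t,s)=t^{-1}\big(6s/t-2+2\cos\omega(t-s)\big)+O(t^{-2}).
\]
Thus $\|N\|\le C$. Its squared Hilbert--Schmidt norm is at most $C\ln(2+t)$ on $[0,t]$, and at least $cL$ on $[\sqrt T,T]$.

\textbf{Step 2.} We show that $R\ge c\ln L$, and may assume $R\le\ln L$. Under $P_\alpha$ we have $N[dY]=N[d\nu]+N\hat y_\alpha$. By F2 and Markov's inequality, the event
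\[
\mathcal A_\alpha=\{\|\hat y_\alpha\|^2\le4R,\ \|N[dY]\|^2\ge cL\}
\]
has $P_\alpha$-probability at least $1/2$, for small $c$ and large $T$.

By \eqref{split}, $\hat y_\alpha/\alpha-\hat y_{\alpha'}/\alpha'=(1/\alpha-1/\alpha')N[dY]$. Two such events can therefore intersect only if $|\alpha-\alpha'|\le C\sqrt{R/L}$. Hence at least $L^{1/4}$ of them are disjoint, and one has Wiener measure at most $L^{-1/4}$. For this one, F4 and the data processing inequality give
\begin{equation}\label{fano}
\frac R2\ge P_\alpha(\mathcal A_\alpha)\ln\frac1{P[0](\mathcal A_\alpha)}-\ln2\ge\frac18\ln L-\ln2.
\end{equation}
This proves the lower bound when $t_e>\sqrt T$.

\textbf{Step 3.} Let $2\le t_e\le\sqrt T$, and compare $\alpha=1$ with $\alpha=1+\beta$. By F4 and \eqref{split}, the divergence of their laws on $[0,t_e]$ is
\[
\tfrac12\beta^2\,\E_1\|\hat y_1-N[dY]\|^2_{[0,t_e]}\le C\beta^2(R+\ln t_e).
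\]
Choose $\beta^2=c/(R+\ln t_e)$, with $c$ so small that $\beta\le h$ and the total variation distance is at most $0.1$.

For either plant, with probability at least $0.8$, both \eqref{frozen} and $\|\hat y_\alpha\|^2\le10R$ hold. The conditional probability of this event, given the data up to $t_e$, is at least $1/2$ on a set of probability at least $0.6$. The two sets meet with positive probability. Fix data on $[0,t_e]$ in their intersection, and work on $[t_e,T]$.

Consider the loop in which \eqref{frozen} is always followed. Its density equals that of the actual loop on the event that the latter follows \eqref{frozen}. In this loop $\hat y_\alpha$ is Gaussian, so F3 gives $\E\|\hat y_\alpha\|^2\le CR$ for both plants.

Up to a deterministic function, $\hat y_\alpha=M_\alpha[dY]$, where $M_\alpha=\alpha M+N$ and $M$ is a Hilbert--Schmidt Volterra operator independent of $\alpha$. Closing the loop shows that the random part of $\hat y_\alpha$ is $B[d\nu]$, with $B=(I-M_\alpha)^{-1}M_\alpha$. Hence $\|B\|_{\HS}^2\le CR$.

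Split $B=B'+B''$, where $B''$ collects the singular values above $1/2$. Then $\|B'\|\le1/2$ and $\operatorname{rank}B''\le CR$. The identity $(I+B)M_\alpha=B$ gives
\[
M_\alpha=(I+B')^{-1}B'+(I+B')^{-1}B''(I-M_\alpha).
\]
So each $M_\alpha$ is the sum of an operator with squared Hilbert--Schmidt norm at most $CR$ and an operator of rank at most $CR$. The same holds for
\[
M_1-\frac{M_{1+\beta}}{1+\beta}=\frac\beta{1+\beta}N.
\]
Restrict this identity to the kernel of the finite-rank part. Since $\|N\|\le C$, we obtain $\beta^2(cL-CR)\le CR$, and so $\beta^2L\le CR$. Therefore $R(R+\ln t_e)\ge cL$, which implies $R\ge cL/(\sqrt L+\ln t_e)$. With Step 2, this proves \eqref{main}.

For $t_e=0$ there is nothing to condition on. The same argument with $\beta=h$ gives $R\ge cL$.

\section{Proof of Theorem 2}
For statement 2), vary $\omega$ over $m$ points spaced $c/m$ apart. The events $\{|\check\omega-\omega|<c/(2m)\}$ are disjoint, so one has Wiener measure at most $1/m$. By the first inequality in \eqref{fano}, its probability under its own plant is at most $C(1+\mathcal R)/\ln m$. Taking $\ln m\approx3C(1+\mathcal R)$ proves the claim.

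For statement 1), we construct two mixtures over $\omega$ that have different values of $b$ and nearly the same law. Step 1 selects a frequency scale at which the vibration has little energy. Steps 2 and 3 show that each mixture is close to the law of a damped model. Step 4 compares the two damped models.

\textbf{Step 1.} Fix $a$, and let $(b,\omega)$ range over a rectangle $[b_0,b_0+h]\times\Omega$ of admissible values. Reveal $v(0)$ and $\delta$ to the estimator, so that $v$ and $w=u-\delta$ are known signals. Laws now refer to $(v(0),\delta,Y)$. The conditional mean $\zeta_\omega$ of $\zeta$ satisfies
\begin{equation}\label{genie}
d\zeta_\omega=(i\omega\zeta_\omega+bw)\,dt+k_\omega\,d\nu,\qquad d\nu=dY-(v+\re\zeta_\omega)\,dt,\qquad\zeta_\omega(0)=0.
\end{equation}
Here $\nu$ is the new innovation process, and $k_\omega=S_\omega^{-1}(1,0)^{\rm T}$ with
\[
S_\omega(t)=I_2+\int_0^t(\cos\omega s,\sin\omega s)^{\rm T}(\cos\omega s,\sin\omega s)\,ds.
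\]
Thus $S_\omega\asymp(1+t)I_2$, $|k_\omega|\le C/(1+t)$ and $|\partial_\omega k_\omega|\le C$.

The error variances of $\zeta_\omega$ and $\hat\zeta$ both equal $4/t+O(t^{-2})$. By Lemma 1, we may therefore choose $R\le C(1+\mathcal R)$ such that $\E\|\zeta_\omega\|^2\le R$ for all these plants. We may also assume that $R$ exceeds any given constant.

Fix a small $\kappa>0$. Below, $C$ does not depend on $\kappa$, and $o(1)$ refers to $R\to\infty$, uniformly in $T$ and the controller. Put
\[
b_1=b_0+\kappa^4/R,\qquad M=R/\kappa,\qquad n=\lceil R/\kappa^3\rceil,\qquad\sigma_j=e^{-4Mj}.
\]
Let $\Gamma_{\omega,\sigma}$ be causal convolution with $e^{(i\omega-\sigma)t}$, and let $\Lambda_\sigma=\sigma\Gamma_{\omega,\sigma}$. Then $\|\Lambda_\sigma\|\le1$.

As $\sigma$ decreases, the multiplier $\sigma/(\sigma+i(\lambda-\omega))$ moves monotonically along a half-circle of length $\pi/2$. Plancherel's theorem gives
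\[
\sum_{j=1}^n\|(\Lambda_{\sigma_j}-\Lambda_{\sigma_{j+1}})\zeta_\omega\|^2\le3\|\zeta_\omega\|^2.
\]
Take expectations, average over $\Omega$, and sum over $b\in\{b_0,b_1\}$. Some term is at most $6\kappa^3$. Denote its two scales by $\sigma$ and $\sigma'=e^{-4M}\sigma$.

Partition $\Omega$ into equal intervals of length $\ell\in[e^{-2M}\sigma,2e^{-2M}\sigma]$. For one of them, $\Omega'$, and for both values of $b$,
\begin{equation}\label{gap}
\bar\E_b\|(\Lambda_\sigma-\Lambda_{\sigma'})\zeta_\omega\|^2\le6\kappa^3.
\end{equation}
The bar means that $\omega$ is uniform on $\Omega'$, and $\bar P_b$ denotes the resulting law of the data. Fix $\omega_0\in\Omega'$ and put $t_*=e^M/\sigma$. Then
\begin{equation}\label{scales}
\ell t_*\le2e^{-M},\qquad\sigma't_*=e^{-3M},\qquad\ln t_*\le CR^2/\kappa^4.
\end{equation}

\textbf{Step 2.} Define a drift that does not depend on $\omega$, and a narrowband remainder:
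\[
q_b=v+\begin{cases}\re\zeta_{\omega_0},&t\le t_*,\\b\re\Gamma_{\omega_0,\sigma}w,&t>t_*,\end{cases}
\qquad z_\omega=\re\Lambda_{\sigma'}\zeta_\omega.
\]
Here $\zeta_{\omega_0}$ is the filter \eqref{genie} for $(b,\omega_0)$, run on the actual data. We claim that
\begin{equation}\label{approx}
\bar\E_b\|v+\re\zeta_\omega-q_b-z_\omega\|^2\le C\kappa^3+o(1).
\end{equation}

On $[0,t_*]$ we have $\|z_\omega\|\le\sigma't_*\|\zeta_\omega\|$. The difference $r=\zeta_\omega-\zeta_{\omega_0}$ satisfies
\[
dr=\big(i\omega_0r-k_{\omega_0}\re r+i(\omega-\omega_0)\zeta_\omega\big)dt+(k_\omega-k_{\omega_0})\,d\nu.
\]
Its transition matrix $S_{\omega_0}(t)^{-1}e^{i\omega_0(t-s)}S_{\omega_0}(s)$ is bounded. So $\E\|r\|^2_{[0,t_*]}\le C\ell^2t_*^2R$. Both contributions are $o(1)$ by \eqref{scales}.

For later times, \eqref{genie} gives
\begin{equation}\label{late}
\zeta_\omega-\Lambda_\sigma\zeta_\omega=\psi+\rho,\qquad\psi=b\Gamma_{\omega,\sigma}w,\qquad\rho=\Gamma_{\omega,\sigma}[k_\omega d\nu].
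\end{equation}
By It\^o's isometry and \eqref{scales},
\[
\E\|\rho\|^2\le C/\sigma,\qquad\E\|\rho\|^2_{[t_*/2,T]}\le\frac C\sigma\big(e^{-\sigma t_*/2}+1/t_*\big)=o(1).
\]
Hence $\E\|\psi\|^2\le C(R+1/\sigma)$ and $\E\|\psi\|^2_{[t_*/2,T]}\le CR$. The resolvent identity $b\Gamma_{\omega_0,\sigma}w-\psi=i(\omega_0-\omega)\Gamma_{\omega_0,\sigma}\psi$ yields
\[
\|b\Gamma_{\omega_0,\sigma}w-\psi\|_{[t_*,T]}\le\frac\ell\sigma\big(\|\psi\|_{[t_*/2,T]}+e^{-\sigma t_*/2}\|\psi\|\big),
\]
whose mean square is $o(1)$. Now \eqref{gap} and \eqref{late} prove \eqref{approx}.

Switch $z_\omega$ off when $\int_0^t|\zeta_\omega|^2$ reaches $M$, which has probability at most $\kappa$. Switch $q_b$ off when its norm on $[0,t]$ reaches a level $H$. Choose $H$ so large that $\bar P_b(\|q_b\|>H-1)\le\kappa$ for both values of $b$. By Novikov's condition, $P[q_b]$ and $P[q_b+z_\omega]$ are probability measures. By \eqref{tv} and \eqref{approx}, $\bar P_b$ is within $C\kappa+o(1)$ of the average of $P[q_b+z_\omega]$ over $\Omega'$.

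\textbf{Step 3.} Until it is switched off, $z_\omega=\re(e^{i\omega t}p_\omega)$, where $p_\omega=e^{-i\omega t}\Lambda_{\sigma'}\zeta_\omega$. On that interval $p_\omega(0)=0$, $\|p_\omega\|\le\sqrt M$ and $\|\dot p_\omega\|\le2\sigma'\sqrt M$. Up to the earlier of two switching times, the products $p_\omega p_{\omega'}$ and $p_\omega\bar p_{\omega'}$ thus have total variation at most $4\sigma'M$. Integration by parts gives the pathwise bound
\begin{equation}\label{overlap}
|\langle z_\omega,z_{\omega'}\rangle|\le\min\Big(M,\ \frac{8\sigma'M}{|\omega-\omega'|}\Big).
\end{equation}

Let $\mathcal L_\omega=dP[q_b+z_\omega]/dP[q_b]$. The product $\mathcal L_\omega\mathcal L_{\omega'}$ equals $\exp\langle z_\omega,z_{\omega'}\rangle$ times the density of $P[q_b+z_\omega+z_{\omega'}]$ with respect to $P[q_b]$.

Pairs with $|\omega-\omega'|\le e^{-3M/2}\ell$ form a fraction at most $2e^{-3M/2}$ of all pairs. For the others, \eqref{overlap} is at most $8Me^{-M/2}$, because $\sigma'\le e^{-2M}\ell$. So the average of $\mathcal L_\omega$ over $\Omega'$ has mean $1$ and second moment at most
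\[
\exp(8Me^{-M/2})+2e^{-M/2}=1+o(1).
\]
Combining this with Step 2, we obtain
\begin{equation}\label{close}
\TV(\bar P_b,P[q_b])\le C\kappa+o(1).
\end{equation}

\textbf{Step 4.} Without the switching, the drift has the form
\[
q_b=v+bU+\mathbf 1_{[0,t_*]}N_0[dY-v\,dt],
\]
where $U$ and $N_0$ do not depend on $b$, and $|N_0(t,s)|\le C/(1+t)$. By \eqref{approx}, $\bar\E_{b_0}\|q_{b_0}-v\|^2\le CR$. By F1 and It\^o's isometry, the last term has mean square norm at most $C(R+\ln t_*)$. Therefore
\[
\bar\E_{b_0}\|q_{b_1}-q_{b_0}\|^2\le C(b_1-b_0)^2(R+\ln t_*)\le C\kappa^4.
\]
With $\bar P_{b_0}$-probability at least $1-C\kappa$, neither drift is switched off and their distance is below $\kappa$. By \eqref{close}, the same holds under $P[q_{b_0}]$, up to a further $C\kappa+o(1)$. Applying \eqref{tv} and then \eqref{close} gives
\[
\TV(\bar P_{b_0},\bar P_{b_1})\le C\kappa+o(1)\le\tfrac12,
\]
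if $\kappa$ is fixed small and $R$ is large.

Finally, $\theta_2=1/a-1/(a+b)$ is constant within each mixture, and its two values differ by at least $c\kappa^4/R$. Any test between the mixtures errs with probability at least $1/4$ under one of them. Applying this to the test that picks the value nearer to $\check\theta_2$ proves statement 1).

\end{document}
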